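# For weak signals, the linear noise approximation is the exact limit of passive readouts with subextensive dissipation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear noise approximation can underestimate the information that the trajectory of a reaction network carries about a signal, even for infinite system size $N$. We show that it gives the exact answer to a thermodynamic question instead. We consider a network near a fixed point that responds to a signal of order $N^{-1/2}$ during a fixed time. It is read by an arbitrary finite-state Markov device that does not act back on it. If the device dissipates $o(N)$, its output is asymptotically a randomized function of the linear noise trajectory. The linear noise information is approached with a dissipation independent of $N$, and the full information with a dissipation proportional to $N$. These results allow for hidden species, irreversible reactions and non-Gaussian signals. For a scalar Gaussian signal and a fully observed network with distinguishable reactions, we obtain the exact curve between the two regimes for any stoichiometry. For binary sensors this curve has a closed form, which gives the price of the half bit lost by time averaging.

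## I. Introduction

Berg and Purcell [1] asked how well a cell can determine a concentration from the time-averaged occupancy of its receptors. Endres and Wingreen [2] found that using the individual binding events halves the variance. Hartich and Seifert [3] traced this gain to the asymmetry $\alpha$ with which a signal acts on the two rates of a binary sensor. At long times, time averaging misses the information $\frac12\ln(4\alpha^2-4\alpha+2)$. They also noticed that the linear noise approximation (LNA) misses the same amount, however many sensors there are.

The same defect affects the widely used Gaussian information rate of biochemical networks [4], as filtering calculations [5] and exact sampling [6] have shown. Moor et al. [7] proposed a reaction-based Gaussian theory that repairs it. Reinhardt et al. [8] left open whether a signaling system can use the additional information. They suggested that the LNA might describe what is accessible to systems that cannot distinguish individual reactions.

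Dissipation is a natural candidate for the limiting resource. Its role has been analyzed for specific readout circuits [9,10] and for the time-averaged occupancy of driven multistate receptors [11,12]. The general second law for bipartite systems [13,14] charges one $k_{\rm B}T$ per nat, whatever the nat is about. These results do not single out the LNA among the descriptions of a given network.

Here we optimize over all passive Markov readouts of a large network driven by a weak signal. As a function of the dissipation $\Sigma$, the optimal information has a plateau over the whole range $1\ll\Sigma\ll N$. The height of this plateau is exactly the LNA information. Any fixed amount above it costs a dissipation proportional to $N$. This proves the suggestion of Ref. [8] for readouts with subextensive dissipation and shows that it fails beyond them whenever the LNA loses information.

Section II introduces the network and the readout, and Sec. III states the general results. Section IV determines the cost of the lost information for Gaussian signals, and Sec. V concludes. Appendices A and B contain estimates on the likelihood ratio and on the dissipation. Appendices C, D and E prove the three theorems.

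## II. Model

### A. Network and signal

A network with copy numbers $n_t\in\mathbb Z^d$ is observed during a fixed interval $[0,T]$. Each of its finitely many reactions $r$ changes $n$ by $\nu_r$ and fires with rate
$$W_r(n,t)=W_r^0(n)\big[1+\xi_r^N(t)/\sqrt N\big].\tag{1}$$
Both factors are nonnegative. The external random process $\xi^N$ is the signal. We set $k_{\rm B}T=1$ and write $C$ for constants independent of $N$. We make three assumptions throughout.

- **(H1)** Uniformly in $n$, $W_r^0(n)=Nw_r(n/N)+O(1)$, with $w_r$ bounded and Lipschitz. The dynamics is confined to a set $\mathcal S_N\subset\{|n|\le CN\}$.
- **(H2)** The $w_r$ are differentiable at a point $c^*$ where $k_r\equiv w_r(c^*)>0$ and $\sum_rk_r\nu_r=0$. We write $\eta^N_t\equiv(n_t-Nc^*)/\sqrt N$.
- **(H3)** The signal is independent of the initial state. As $N\to\infty$, $\xi^N$ converges in law in $L^2[0,T]$ to a process $\xi$, and $\eta_0^N$ converges in law to $\eta_0$. The fourth moments of $\sup_t|\xi^N(t)|$ and $\eta^N_0$ are bounded.

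Mass-action networks satisfy (H1) if their concentrations are bounded, either by conservation laws or by a cutoff at any large concentration. The scaling in (1) makes the response to the signal comparable to the intrinsic noise.

The LNA [15] describes the rescaled fluctuations $A_r$ of the reaction counts by
$$dA_r=\big[\nabla w_r(c^*)\cdot\eta_t+k_r\xi_r(t)\big]dt+\sqrt{k_r}\,d\tilde B_r,\qquad \eta_t=\eta_0+\sum_r\nu_rA_r(t),\tag{2}$$
where $A_r(0)=0$ and the $\tilde B_r$ are independent Wiener processes.

Only a subset $y=\Pi n$ of the species is visible, so reaction $r$ appears as a jump $\mu_r\equiv\Pi\nu_r$. We define
$$\mathcal I^{\rm lin}\equiv I\big[\xi:\eta_0,\{\Pi\eta_t\}_{t\le T}\big],\qquad
\mathcal I^{\rm jump}\equiv I\Big[\xi:\eta_0,\Big\{\sum_{r:\mu_r=\mu}A_r(t)\Big\}_{\mu\ne0,\;t\le T}\Big].\tag{3}$$
The first is the information in the visible LNA trajectory. The second keeps each type of visible jump separately, as in the reaction-based theory [7]. Data processing gives $\mathcal I^{\rm lin}\le\mathcal I^{\rm jump}$.

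### B. Readout

A *readout* is a jump process $z_t$ on a finite set, with rates $\kappa_{zz'}(y_t,t)$. Their explicit dependence on $t$ is piecewise constant, and $\kappa_{zz'}>0$ if and only if $\kappa_{z'z}>0$. The readout is passive: it does not alter the rates (1) and never jumps together with the network. Its states and rates may depend on $N$ in any way. Its initial state may be correlated with $n_0$, but $(n_0,z_0)$ is independent of the signal.

Let $\mathcal Q$ be the mean heat, that is, the mean of $\ln(\kappa_{zz'}/\kappa_{z'z})$ summed over the jumps of the readout [16]. The dissipation is
$$\Sigma\equiv\mathcal Q+H[z_T]-H[z_0],\tag{4}$$
where $H$ is the Shannon entropy. The entropy terms charge the readout for the blank memory it uses up. They cancel in a steady state, and they are $o(N)$ if there are $e^{o(N)}$ states. The dissipation of the network itself is not counted.

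The outcome of the measurement is the record $M\equiv(n_0,y_T,z_T)$. As in Ref. [3], the observer is given the initial state of the network. It matters that the result must be stored in a *state*, because the trajectory of a readout can be informative without any dissipation [17]. Our object of study is
$$\mathcal I_N(\Sigma_N)\equiv\sup\big\{I[\xi^N:M]\;:\;\text{readouts with }\Sigma\le\Sigma_N\big\}.\tag{5}$$

## III. Main results

The first result says that a readout with subextensive dissipation sees only the LNA.

**Theorem 1.** *Assume (H1)–(H3), and consider any sequence of readouts with $\Sigma\le\Sigma_N=o(N)$.*

*(a) Let $O_N$ be a function of $M$ with values in a fixed Euclidean space. In every limit in law $(\xi,\eta,O)$ of $(\xi^N,\eta^N,O_N)$ along a subsequence, $O$ is conditionally independent of $(\xi,\eta)$ given $\eta_0$ and $\{\Pi\eta_t\}_{t\le T}$.*

*(b) $\limsup_{N\to\infty}I[\xi^N:M]\le\mathcal I^{\rm lin}$.*

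The mechanism is as follows. Keeping $z$ correlated with $y$ at the level of single molecules costs a finite dissipation per reaction. With a budget of $o(N)$, the readout therefore behaves almost identically at neighboring copy numbers. At fixed $z$, a reaction changes the expected output by a lattice gradient, and gradients sum to zero around a closed loop of reactions. Hence the output cannot respond to the number of loops. For binary sensors, a loop is one binding and one unbinding event. Their number is precisely what the LNA discards.

The proof combines the bipartite second law [13,14] with three established tools. These are replacement estimates based on entropy production, as in hydrodynamic limits [18], forward and backward martingales [19], and local asymptotic normality [20].

The second result shows that both the value $\mathcal I^{\rm lin}$ and the threshold $N$ are sharp.

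**Theorem 2.** *Assume (H1)–(H3). Then*
$$\lim_{N\to\infty}\mathcal I_N(\Sigma_N)=\begin{cases}\mathcal I^{\rm lin}&\text{if }\Sigma_N\to\infty\text{ and }\Sigma_N/N\to0,\\[2pt] \mathcal I^{\rm jump}&\text{if }\Sigma_N/N\to\infty.\end{cases}\tag{6}$$
*The value $\mathcal I^{\rm jump}$ is also the limit of the full trajectory information $I[\xi^N:n_0,\{y_t\}_{t\le T}]$.*

*For any fixed accuracy, $\mathcal I^{\rm lin}$ is reached by a readout with time-independent rates and $\Sigma=O(1)$, and $\mathcal I^{\rm jump}$ is reached with $\Sigma=O(N)$. If $\mathcal I^{\rm jump}>\mathcal I^{\rm lin}$, then $\liminf_N\mathcal I_N(SN)>\mathcal I^{\rm lin}$ for every $S>0$.*

Theorem 1(a) also applies when the quantity of interest is a hidden species, which may itself receive feedback from the visible ones.

**Corollary.** *Assume (H1) and (H2), with $\xi^N=0$. Let the $\nu_r$ span $\mathbb R^d$ and let $c^*$ be linearly stable. Suppose that the network and a time-independent readout are in a joint steady state, with bounded fourth moments of $\eta^N$ and with heat rate $o(N)$. Then every estimator of a component of $\eta^N_t$ from $(y_t,z_t)$ has an asymptotic mean square error at least that of the stationary Kalman–Bucy filter of the LNA.*

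## IV. Cost of the lost information

We now resolve the regime $\Sigma\propto N$. In this section all species are visible, the $\nu_r$ are distinct and nonzero, and
$$W_r(n,t)=W^0_r(n)\exp\big(s_rx_t/\sqrt N\big).\tag{7}$$
Here $x$ is a centered scalar Gaussian process with continuous paths and covariance operator $\mathcal C$ on $L^2[0,T]$.

Let $F^{\rm jump}\equiv\sum_rk_rs_r^2$. For a strictly positive probability distribution $\rho$ on a discrete torus $(\mathbb Z/q\mathbb Z)^d$, define
$$\sigma[\rho]\equiv\sum_{r,v}k_r\rho(v)\ln\frac{\rho(v)}{\rho(v+\nu_r)},\qquad
F[\rho]\equiv F^{\rm jump}-\min_D\sum_{r,v}k_r\rho(v)\big[s_r-D_r(v)\big]^2.\tag{8}$$
The minimum runs over the lattice gradients
$$D_r(v)=h\cdot\nu_r+u(v+\nu_r)-u(v),\tag{9}$$
with $h\in\mathbb R^d$ and $u$ a real function on the torus. For $q=1$, $F[\rho]$ is the Fisher information rate $F^{\rm lin}$ of the LNA.

Let $\Phi(\sigma)$ be the supremum of $\sum_i\lambda_iF[\rho_i]$ over finite convex combinations, with arbitrary periods, that satisfy $\sum_i\lambda_i\sigma[\rho_i]\le\sigma$. This function is concave and nondecreasing.

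**Theorem 3.** *Assume (H1)–(H3) and the setting of this section. If $\Sigma_N/N\to S\in(0,\infty)$, then*
$$\lim_{N\to\infty}\mathcal I_N(\Sigma_N)=\sup_{\sigma_t\ge0,\ \int_0^T\sigma_tdt\le S}\ \frac12\ln\det\Big[1+\mathcal C^{1/2}\,\Phi(\sigma_t)\,\mathcal C^{1/2}\Big],\tag{10}$$
*where $\Phi(\sigma_t)$ acts by multiplication. Moreover, $F^{\rm lin}\le\Phi(\sigma)\le F^{\rm lin}+C\sigma$, and $\Phi(\sigma)\to F^{\rm jump}$ as $\sigma\to\infty$.*

The optimal readouts are stochastic pumps [21] driven by the fluctuations of the network. The distribution $\rho$ describes how closely a pointer follows the copy numbers modulo $q$.

For a birth–death process, $\Phi$ can be found explicitly. Take $\nu_\pm=\pm1$, $k_\pm=k$, $s_+=1-\alpha$ and $s_-=-\alpha$. Put
$$\beta_v\equiv\frac{\rho(v)-\rho(v+1)}{\rho(v)+\rho(v+1)},$$
and let $\langle\cdots\rangle$ denote the average with weights $[\rho(v)+\rho(v+1)]/2$. Then $\langle\beta_v\rangle=0$. The gradient $D_+(v)=-D_-(v+1)$ can be optimized on each bond separately, which gives
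$$F[\rho]=\frac k2\big\langle[1+(1-2\alpha)\beta_v]^2\big\rangle,\qquad\sigma[\rho]=4k\langle\beta_v\operatorname{artanh}\beta_v\rangle .$$
The function $\beta\operatorname{artanh}\beta$ is increasing and convex in $\beta^2$. By Jensen's inequality a constant $|\beta_v|=\beta$ is optimal, and $q=2$ realizes it. Hence
$$\Phi(\sigma)=\frac k2\big[1+(1-2\alpha)^2\beta^2\big],\qquad\sigma=4k\beta\operatorname{artanh}\beta.\tag{11}$$

The sensor array of Ref. [3] has $k=p_0(1-p_0)\omega_{\rm y}$, with mean occupancy $p_0$ and relaxation rate $\omega_{\rm y}$. Its signal is static, with variance $\mathcal E_{\rm x}^2\propto1/N$. By concavity a constant $\sigma_t$ is optimal, and (10) becomes
$$\lim_{N\to\infty}\mathcal I_N=\frac12\ln\Big[1+\frac{1+(1-2\alpha)^2\beta^2}{2}\,p_0(1-p_0)\mathcal E_{\rm x}^2N\omega_{\rm y}T\Big].\tag{12}$$
The dissipation per sensor jump is $2\beta\operatorname{artanh}\beta$. The limits $\beta\to0$ and $\beta\to1$ are the expressions of Ref. [3] for time averaging and for the full trajectory.

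For large $T$, the gain over time averaging is $\frac12\ln[1+(1-2\alpha)^2\beta^2]$. For receptors ($\alpha=0$), the first quarter of a bit costs $0.98\,k_{\rm B}T$ for every binding and every unbinding event in the array. The cost per event diverges as the gain approaches half a bit.

For a stationary signal and $S=\sigma T$, a constant $\sigma_t$ is optimal up to $o(T)$; see Appendix E. Take $\alpha=0$ and an Ornstein–Uhlenbeck signal with unit variance and relaxation rate $\lambda$. With $N\to\infty$ taken first, the optimal information per time is
$$\frac\lambda2\Big[\sqrt{1+(1+\beta^2)k/\lambda}-1\Big].\tag{13}$$
This is the Gaussian rate of Ref. [4] at $\beta=0$ and the discrete rate of Ref. [5] at $\beta=1$. The two competing formulas are thus the end points of one trade-off.

## V. Conclusion

For weak signals and large networks, the LNA gives the maximal information that a passive readout can store at subextensive dissipation. The remaining information is also physically accessible, but its cost is proportional to the number of reactions in the network. The loss found in Ref. [3] therefore has a thermodynamic meaning that does not depend on a choice of inference strategy.

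Our results take $N\to\infty$ at fixed observation time. We have not treated readouts that act back on the network or are stoichiometrically coupled to it. The exact curve at $\Sigma\propto N$ remains open for hidden species and for several competing signals.

## Appendix A: Likelihood ratio

We write $P$ and $\mathbb E$ for the law of the model and its expectation. Let $K_r(t)$ count the reactions of type $r$, and set
$$B_r^N\equiv\frac{K_r-Nk_rt}{\sqrt{Nk_r}},\qquad\gamma_r^N\equiv\frac{W_r(n_t,t)-Nk_r}{\sqrt{Nk_r}}.$$
By (H1), $|\gamma^N|\le C(1+|\eta^N|+|\xi^N|)$. The inequalities of Gronwall and of Burkholder, Davis and Gundy then give
$$\mathbb E\sup_{t\le T}\big(|\eta^N_t|^4+|\gamma^N_t|^4\big)\le C.\tag{A1}$$

Under a reference law $P_0$, let the $K_r$ be independent Poisson processes with rates $Nk_r$, independent of the signal and the initial state. The readout responds to $y$ as before, with its rates set to zero outside $\Pi\mathcal S_N$. The likelihood ratio is
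$$L^N\equiv\frac{dP}{dP_0}=\exp\sum_r\Big[\int_0^T\ln\frac{W_r(n_{t-},t)}{Nk_r}\,dK_r-\int_0^T(W_r-Nk_r)\,dt\Big].$$

By Skorokhod's representation, we realize all $N$ on one probability space such that $(\eta_0^N,B^N)\to(\eta_0,B)$ almost surely under $P_0$, with $B$ a standard Wiener process. Independently, we let $\xi^N\to\xi$ almost surely and write $\Xi\equiv(\xi,\xi^1,\xi^2,\dots)$. The readouts use further independent noise. Then $\Xi$ is independent of everything else under $P_0$, and $\eta^N\to\eta\equiv\eta_0+\sum_r\sqrt{k_r}\nu_rB_r$ uniformly.

**Lemma 1.** *Let $\gamma_r\equiv[\nabla w_r(c^*)\cdot\eta+k_r\xi_r]/\sqrt{k_r}$. In $L^1(P_0)$,*
$$L^N\to L\equiv\exp\Big(\int_0^T\gamma\cdot dB-\frac12\int_0^T|\gamma|^2dt\Big)>0.$$
*For the convex function $\psi(a)=a\ln^2(e+a)$, the means $\mathbb E_0\psi(L^N)$ and $\mathbb E_0\psi(L)$ are bounded.*

*Proof.* Under $P$, $\ln L^N$ is a martingale term plus a nonnegative drift. We apply $a\ln^2a\le(a-1)^2$ and $a\ln a-a+1\le(a-1)^2$ to $a=W_r/Nk_r$. The variance of the martingale term is at most $\mathbb E\int|\gamma^N|^2dt$, and the drift is at most $\int|\gamma^N|^2dt$. By (A1), $\mathbb E\ln^2L^N\le C$, and thus $\mathbb E_0\psi(L^N)\le C$.

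Under $P_0$, $\sup_t|\gamma^N|$ is tight and $\gamma^N\to\gamma$ in $L^2[0,T]$ in probability. Expanding the logarithm gives
$$\ln L^N=\int\gamma^N_{t-}\cdot dB^N-\frac12\int|\gamma^N|^2dt+o(1)$$
in probability. In the stochastic integral, replace $\xi^N$ by its averages over the cells of a time grid, and $\eta^N$ by its values at the left end points. For a fixed grid the resulting sums converge. By Lenglart's inequality, the error is small in probability for a fine grid and all large $N$.

Thus $L^N\to L$ in probability. The bound on $\psi$ gives uniform integrability, and Fatou's lemma transfers the bound to $L$. ∎

In particular, $\mathbb E_0L=1$. By Girsanov's theorem, $A_r=\sqrt{k_r}B_r$ solves (2) under $P^{\rm lin}\equiv L\,P_0$.

## Appendix B: Consequences of the second law

Let $p_t(n,z)$ be the law of $(n_t,z_t)$ under $P$, conditioned on $\xi^N$ and $n_0$. We use the function
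$$\ell(a,b)\equiv a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2.$$

**Lemma 2.** *Every readout satisfies*
$$\mathbb E\int_0^T\sum_{r,n,z}W_r(n,t)\,\ell\big(p_t(n,z),p_t(n+\nu_r,z)\big)\,dt\le\Sigma+C\ln N.\tag{B1}$$

*Proof.* Fix $\xi^N$ and $n_0$. The probabilities are Lipschitz in $t$ and stay positive once they are positive. Their support therefore changes at finitely many times. Between these times the master equation gives
$$\frac{d}{dt}H[p_t]+\dot{\mathcal Q}=\sum_{r,n,z}p_t(n,z)W_r\ln\frac{p_t(n,z)}{p_t(n+\nu_r,z)}+\sum_{n,z,z'}p_t(n,z)\kappa_{zz'}\ln\frac{p_t(n,z)\kappa_{zz'}}{p_t(n,z')\kappa_{z'z}}.$$
The last sum is nonnegative. The first sum differs from the integrand of (B1) by
$$\sum_{r,n,z}p_t(n,z)\big[W_r(n-\nu_r,t)-W_r(n,t)\big],$$
whose modulus is at most $C(1+|\xi^N|)$. We integrate and average. The claim follows from
$$H[n_T,z_T|\xi^N,n_0]\le H[z_T]+\ln|\mathcal S_N|,\qquad H[z_0|\xi^N,n_0]\ge H[z_0]-\ln|\mathcal S_N|.\quad∎$$

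The next lemma turns this statement about averages into one about trajectories.

**Lemma 3.** *Let $\Sigma\le\Sigma_N=o(N)$, and let $a$ be a fixed integer combination of the $\nu_r$. Uniformly over measurable functions $\phi_t(n,z)$ with $|\phi|\le1$, which may also depend on $n_0$,*
$$\mathbb E_0\Big|\int_0^T\big[\phi_t(n_t+a,z_t)-\phi_t(n_t,z_t)\big]dt\Big|\to0.\tag{B2}$$

*Proof.* Shifts can be composed and inverted, so we may take $a=-\nu_r$. Write $p=p_t(n,z)$ and $p'=p_t(n+\nu_r,z)$. Then
$$Nk_r|p-p'|\le W_r\sqrt{2(p+p')\,\ell(p,p')}+|W_r-Nk_r|(p+p').$$
The Cauchy–Schwarz inequality, (A1) and (B1) give
$$\mathbb E\int_0^T\sum_{n,z}|p_t(n,z)-p_t(n+\nu_r,z)|\,dt\to0.\tag{B3}$$

Given $\xi^N$ and $n_0$, the process $(n,z)$ is a finite Markov chain. So is its time reversal, which undoes reaction $r$ with rate
$$\tilde W_r(n,z,t)=W_r(n-\nu_r,t)\,\frac{p_t(n-\nu_r,z)}{p_t(n,z)}.$$
By (A1) and (B3), both $\mathbb E\int|W_r-Nk_r|\,dt$ and $\mathbb E\int|\tilde W_r-Nk_r|\,dt$ are $o(N)$.

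Let $X\equiv\int_0^T\phi_t(n_{t-},z_t)\,dK_r$. The two differences
$$X-\int_0^TW_r\,\phi_t(n_t,z_t)\,dt,\qquad X-\int_0^T\tilde W_r\,\phi_t(n_t-\nu_r,z_t)\,dt$$
are the final values of a forward and a backward martingale. Each has second moment at most $\mathbb EK_r(T)\le CN$. Subtracting them and dividing by $Nk_r$ proves (B2) with $\mathbb E$ in place of $\mathbb E_0$.

Let $\Delta$ denote the integral in (B2). For every $\delta>0$,
$$\mathbb E_0|\Delta|\le2T\,P_0(L^N<\delta)+\mathbb E|\Delta|/\delta.$$
We let $N\to\infty$ and then $\delta\to0$, using $L>0$. ∎

## Appendix C: Proof of Theorem 1

### 1. Decoupling of closed loops

Let $\mathcal Y$ be the sigma-algebra generated by $\eta_0$ and $\{\Pi\eta_t\}_{t\le T}$.

**Lemma 4.** *If $\Sigma\le\Sigma_N=o(N)$, every $P_0$-integrable function $G$ of $(\xi,\eta_0,B)$ satisfies*
$$\mathbb E_0\Big[G-\mathbb E_0[G\,|\,\xi,\mathcal Y]\;\Big|\;\Xi,M\Big]\to0\quad\text{in }L^1(P_0).\tag{C1}$$

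*Proof. Step 1: reduction to exponentials.* The left side is linear in $G$, with norm at most $2\mathbb E_0|G|$. By density it suffices to take
$$G=G_1(\xi)\,G_2(\eta_0)\exp\Big(i\int c\cdot dB\Big),$$
with $G_1,G_2$ bounded and continuous and $c$ a step function. The factor $G_1$ drops out by independence. We decompose orthogonally,
$$c_r=\sqrt{k_r}\,h\cdot\mu_r+b_r,\qquad\sum_r\sqrt{k_r}\,b_r\mu_r=0,\tag{C2}$$
with step functions $h$ and $b$. Conditioning on $\mathcal Y$ replaces $\exp(i\int b\cdot dB)$ by its mean.

We may replace $(\eta_0,B)$ by $(\eta_0^N,B^N)$ with a vanishing error in $L^1$. By (H2), the $h$ part of the exponent then equals $i\int h\cdot dy/\sqrt N$. It therefore suffices to prove
$$\mathbb E_0[U_T(Z_T-1)]\to0\tag{C3}$$
uniformly over $|f|\le1$, where
$$U_T\equiv f(M)\,e^{i\int_0^Th\cdot dy/\sqrt N},\qquad Z_t\equiv\frac{e^{i\int_0^tb\cdot dB^N}}{\mathbb E_0\,e^{i\int_0^tb\cdot dB^N}}.$$
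The martingale $Z$ is bounded and satisfies $\mathbb E_0|Z_t-Z_{t'}|^2\le C|t-t'|$.

*Step 2: jumps are gradients.* Let $U_t$ be the conditional mean of $U_T$ given the history of the system of size $N$ up to time $t$. Under $P_0$ the pair $(y,z)$ is Markovian. On each interval of constant $h$ we therefore have $U_t=\Theta\,u_t(y_t,z_t)$. Here $\Theta$ is a random phase fixed at the start of the interval, and the function $u$ is deterministic given $n_0$.

Define $D_r(y,z)\equiv\sqrt N\,[u_t(y+\mu_r,z)-u_t(y,z)]$. Since $|U_T|\le1$, the quadratic variation of $U$ gives
$$\mathbb E_0\int_0^T\sum_rk_r|D_r(y_t,z_t)|^2dt\le1.\tag{C4}$$
At a reaction $r$, $Z$ is multiplied by $e^{ib_r/\sqrt{Nk_r}}$. The covariation of $U$ and $Z$ thus yields
$$\mathbb E_0[U_T(Z_T-1)]=i\,\mathbb E_0\int_0^T\Theta Z_t\sum_r\sqrt{k_r}\,b_rD_r(y_t,z_t)\,dt+O(N^{-1/2}).$$

We freeze $Z$ on a grid of mesh $\delta$ that contains the steps of $h$ and $b$. By (C4) the error is $O(\sqrt\delta)$. By (C2), the vector $(\sqrt{k_r}b_r)$ lies in the kernel of an integer matrix, and this kernel has an integer basis. It remains to show that
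$$\mathbb E_0\Big|\int_J\sum_rm_rD_r(y_t,z_t)\,dt\Big|\to0\tag{C5}$$
for each grid interval $J$ and each fixed integer vector $m$ with $\sum_rm_r\mu_r=0$.

*Step 3: closed loops.* The vector $m$ defines a closed lattice path with steps $\epsilon_j\mu_{r_j}$, where $\epsilon_j=\pm1$ and $\sum_{j:r_j=r}\epsilon_j=m_r$. We sum the increments of $u_t$ along this path. For fixed offsets $a_j$, which are integer combinations of the $\mu_r$, this gives
$$\sum_j\epsilon_jD_{r_j}(y+a_j,z)=0\qquad\text{for all }y,z.\tag{C6}$$
The truncated gradients $D^\lambda_r\equiv D_r\mathbf 1\{|D_r|\le\lambda\}$ consequently satisfy
$$\Big|\sum_j\epsilon_jD^\lambda_{r_j}(y+a_j,z)\Big|\le C\lambda\sum_j\mathbf 1\{|D_{r_j}(y+a_j,z)|>\lambda\}.$$
We integrate along the trajectory over $J$. All functions are now bounded, so Lemma 3 removes the offsets on both sides. By (C4) and Chebyshev's inequality,
$$\mathbb E_0\Big|\int_J\sum_rm_rD^\lambda_r(y_t,z_t)\,dt\Big|\le\frac C\lambda+o(1).$$
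Equation (C4) also gives $\mathbb E_0\int|D_r-D_r^\lambda|\,dt\le C/\lambda$. Letting $N\to\infty$ and then $\lambda\to\infty$ proves (C5). ∎

### 2. Conditional independence

Let $G(\xi,\eta)$ and $f$ be bounded and continuous, and set $\bar G\equiv\mathbb E^{\rm lin}[G|\mathcal Y]$. We apply Lemmas 1 and 4 and then integrate out $\xi$, which is independent of $(\mathcal Y,M)$ under $P_0$. This gives
$$\mathbb E\big[G(\xi^N,\eta^N)f(O_N)\big]=\mathbb E_0\big[\mathbb E_0[L|\mathcal Y]\,\bar G\,f(O_N)\big]+o(1).$$
Let $G'$ be a bounded continuous function of $(\eta_0,\Pi\eta)$. In the limiting law, the mean of $(G-G')f(O)$ has modulus at most $\sup|f|\;\mathbb E^{\rm lin}|\bar G-G'|$. Letting $G'\to\bar G$ in $L^1$ shows that $(G-\bar G)f(O)$ has mean zero.

The same holds after multiplying $G$ by any bounded continuous function of $(\eta_0,\Pi\eta)$. This proves part (a).

### 3. Mutual information

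Let $\varphi(a)\equiv a\ln a$. Since $\Xi$ and $M$ are independent under $P_0$,
$$I[\xi^N:M]=\mathbb E_0\varphi\big(\mathbb E_0[L^N|\Xi,M]\big)-\mathbb E_0\varphi\big(\mathbb E_0[L^N|M]\big).\tag{C7}$$
Replace $L^N$ by $\bar L\equiv\mathbb E_0[L|\xi,\mathcal Y]$. By Lemmas 1 and 4, both arguments of $\varphi$ change by $o(1)$ in $L^1$. By Jensen's inequality they all have bounded means of $\psi$, so the values of $\varphi$ are uniformly integrable. Hence (C7) changes by $o(1)$.

The new expression is $I[\xi:M]$ under $\bar LP_0$. Under this law, $(\xi,\mathcal Y)$ is distributed as in the LNA, and $\xi\to\mathcal Y\to M$ is a Markov chain. The data processing inequality proves part (b). ∎

### 4. Proof of the corollary

In a steady state, $\Sigma=\mathcal Q=o(N)$ for each $T$. Take a subsequence along which the mean square error tends to its limit inferior, which we may assume finite. The initial fluctuation and the estimator are then tight, so they converge along a further subsequence.

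By Theorem 1(a) and Fatou's lemma, the limiting error is at least the Kalman–Bucy variance at time $T$ with known initial state. The noise matrix $\sum_rk_r\nu_r\nu_r^\top$ is positive definite, and stability implies detectability. The Riccati equation therefore converges to the stationary filter variance from every initial covariance [22]. Letting $T\to\infty$ completes the proof. ∎

## Appendix D: Proof of Theorem 2

The lower bounds use that relative entropy is jointly lower semicontinuous under weak convergence on Polish spaces [23]. The same then holds for mutual information. Devices that run in parallel form a single readout, and their heats add.

### 1. Sampler

Fix finitely many times $t_j<T$ and an accuracy $\delta$. Partition the space of $\Pi\eta$ into finitely many cells, with diameter at most $\delta$ inside a large ball. The sampler has one register for each $t_j$. In a short window after $t_j$, this register jumps at a high rate to the label of the cell that contains $\Pi\eta^N_t$. The windows are timed by a long chain of Poisson steps. All missing reverse transitions are added with a very small rate.

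The process $\eta^N$ converges in law to a continuous process. We can therefore choose these parameters independently of $N$ such that, for large $N$ and with probability at least $1-\delta$, all $\Pi\eta^N_{t_j}$ are stored with error at most $2\delta$. The number of states and the values of the nonzero rates do not depend on $N$, so $\Sigma=O(1)$.

Letting $N\to\infty$ and then $\delta\to0$ gives at least the information $I[\xi:\eta_0,(\Pi\eta_{t_j})_j]$. This tends to $\mathcal I^{\rm lin}$ as the times become dense. Together with Theorem 1(b), it proves the first line of (6).

### 2. Pump

Let $\rho$ be a positive distribution and $u$ an integer-valued function on a torus of period $q$ in the visible coordinates. The pump consists of a pointer $e$ on this torus and a counter $X$ modulo $N^2$, both initially zero. Write $V\equiv y-e$.

During a time window $J$, the pointer jumps such that $V\to V'$ with rate $N^3\rho(V')$. In this jump the counter changes by $u(V)-u(V')$. The opposite pointer jump reverses the transition, so the heat is $\ln[\rho(V')/\rho(V)]$.

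The sum $X+u(V)$ changes only at reactions. Telescoping gives
$$X=\sum_{\text{reactions in }J}\big[u(V+\mu_r)-u(V)\big]+O(1),\qquad \text{heat}=\sum_{\text{reactions in }J}\ln\frac{\rho(V)}{\rho(V+\mu_r)}+O(1),\tag{D1}$$
where $V$ is taken just before each reaction. The reduction modulo $N^2$ matters only with vanishing probability.

The pointer dynamics redraws $V$ from $\rho$ at rate $N^3$. The mean number of reactions that are not preceded by a fresh draw is $O(1/N)$. We may thus replace the $V$ in (D1) by independent samples of $\rho$. The entropy of the pump is $O(\ln N)$, so
$$\Sigma=N|J|\,\sigma[\rho]+o(N),\tag{D2}$$
with $\mu_r$ in place of $\nu_r$ in (8).

To count the jumps of type $\mu\ne0$ up to time $t_j$, take $J=[0,t_j]$ and $q$ large. Let $u$ be the indicator function of the point $\mu$, and let $\rho(0)\ge1-\delta$. Each reaction is then counted correctly, except for a bounded error that occurs independently with probability at most $\delta$. After a deterministic constant is subtracted, the total error is $O(\sqrt{\delta N})$ in root mean square.

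Finitely many pumps therefore store the variables in the second expression of (3) at the times $t_j$, with accuracy $O(\sqrt\delta)$ and dissipation $O(N)$. Lower semicontinuity shows that $\mathcal I^{\rm jump}$ is approached.

For the last claim of the theorem, let a random initial state select these pumps with a small probability, and the sampler otherwise. Both information and dissipation are linear in this probability.

### 3. Full trajectory

By data processing, it remains to bound the information in $(n_0,\{y_t\})$ by $\mathcal I^{\rm jump}+o(1)$. Lemma 4 holds with this record in place of $M$, if $\mathcal Y$ is generated by the variables in the second expression of (3).

To see this, replace (C2) by $c=c'+b$. Here $c'_r/\sqrt{k_r}$ depends only on $\mu_r$ and vanishes for $\mu_r=0$, while $\sum_{r:\mu_r=\mu}\sqrt{k_r}b_r=0$ for each $\mu\neq0$. Then $\int c'\cdot dB^N$ is a function of the visible trajectory.

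Given that trajectory under $P_0$, the visible jumps carry independent labels $r$ with probabilities proportional to $k_r$. The invisible reactions remain independent Poisson processes. Hence $\int b\cdot dB^N$ is conditionally a sum of small, independent, centered terms, whose variance tends to $\int|b|^2dt$. Its conditional characteristic function tends to $\exp(-\frac12\int|b|^2dt)$, which proves (C1). The argument following (C7) now gives the bound. ∎

## Appendix E: Proof of Theorem 3

### 1. Properties of $\Phi$

The choice $q=1$ gives $\Phi\ge F^{\rm lin}$. For large $q$, take $h=0$, $u(0)=0$ and $u(\nu_r)=s_r$. Then $F[\rho]\to F^{\rm jump}$ as $\rho(0)\to1$.

For the linear bound, let $h^*$ be the minimizer in (8) for $q=1$, and set $c_r\equiv s_r-h^*\cdot\nu_r$. Then $\sum_rk_rc_r\nu_r=0$ and $\sum_rk_rc_r^2=F^{\rm jump}-F^{\rm lin}$. A linear combination of loop identities (C6) provides fixed real weights $\lambda_j$ such that, for every gradient (9),
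$$\sum_j\lambda_jD_{r_j}(v+a_j)=0,\qquad\sum_{j:r_j=r}\lambda_j=k_rc_r.$$

Set $m(v)\equiv\min_j\rho(v+a_j)$ and $\chi_r(v)\equiv\sum_{j:r_j=r}\lambda_jm(v-a_j)$. Then $\sum_{r,v}\chi_rD_r=0$ for every gradient. Completing the square gives
$$\sum_{r,v}k_r\rho\,(c_r-D_r)^2\ge\sum_{r,v}\Big(2\chi_rc_r-\frac{\chi_r^2}{k_r\rho}\Big)=\sum_rk_rc_r^2-\sum_{r,v}\frac{(\chi_r-k_rc_r\rho)^2}{k_r\rho}.$$

Each $m(v-a_j)$ is at most $\rho(v)$ and equals $\rho$ at a point within a bounded number of reaction steps from $v$. For $0\le b\le a$ we have $(a-b)^2/a\le4(\sqrt a-\sqrt b)^2$. By the triangle inequality, the last sum is therefore at most
$$C\sum_{r,v}\Big(\sqrt{\rho(v)}-\sqrt{\rho(v+\nu_r)}\Big)^2\le C\sigma[\rho].$$
Thus $\Phi(\sigma)\le F^{\rm lin}+C\sigma$. Being concave and nondecreasing, $\Phi$ is Lipschitz.

### 2. Upper bound

*Reduction to Fisher information.* We use the Karhunen–Loève expansion $x=\sum_j\theta_jg_j$, with independent standard normal $\theta_j$ and continuous orthogonal $g_j$. For a cutoff $l$,
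$$I[x:M]=I[\theta_{>l}:M]+I[\theta_{\le l}:M\,|\,\theta_{>l},n_0].$$
The first term is at most the mean relative entropy between the path laws with and without the modes $j>l$. This is $\mathbb E\int\sum_r\ell(W_r,W_r')\,dt$, where $W'_r$ is the rate for the truncated signal. It is bounded by $C\sum_{j>l}\int g_j^2dt$, which vanishes as $l\to\infty$, uniformly in $N$.

For the second term we use Efroimovich's inequality [24]; see also Remark 1 of Ref. [25]. If $\theta$ is standard normal in $\mathbb R^l$, and a finite-valued observation has a smooth likelihood with Fisher matrix $\mathcal F(\theta)$, then their mutual information is at most
$$\tfrac12\ln\det(1+\mathbb E\mathcal F).\tag{E1}$$
By concavity of $\ln\det$, the average may also run over $\theta_{>l}$ and $n_0$.

*Response and variance.* Fix $x$, $n_0$ and a direction $g=\sum_{j\le l}a_jg_j$ with $|a|=1$. The score of the whole path is
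$$Y=N^{-1/2}\sum_rs_r\int_0^Tg_t\,(dK_r-W_rdt),$$
and $a^\top\mathcal Fa$ is the second moment of $Y_M\equiv\mathbb E[Y|x,M]$. Let $f\equiv Y_M\mathbf 1\{|Y_M|\le N\}$. Since $\mathbb EY^4\le C$,
$$a^\top\mathbb E\mathcal F\,a\le\mathbb E[2fY-f^2]+C/N^2.$$

Let $u_t(n,z)$ be the conditional mean of $f$ given $(n_t,z_t)=(n,z)$, and set $D_r\equiv\sqrt N[u_t(n+\nu_r,z)-u_t(n,z)]$. Note that $|u_t|\le N$. The martingale $u_t(n_t,z_t)$ gives the standard response and variance formulas (cf. Ref. [26]). Dropping the variance due to the initial state and to jumps of the readout, we obtain
$$\mathbb E[2fY-f^2]\le\mathbb E\int_0^T\sum_r\frac{W_r}N\Big[g_t^2s_r^2-(g_ts_r-D_r)^2\Big]dt.\tag{E2}$$
The positive term equals $F^{\rm jump}\int g_t^2dt+o(1)$.

*Reduction to a torus.* In the negative term we keep only signals with $\sup|x|\le N^{1/4}$ and states in the ball $\Lambda\equiv\{|n-Nc^*|\le N^{3/4}\}$. There $W_r/N=k_r[1+o(1)]$ uniformly. We regard a cube of side $N$ around $\Lambda$ as a torus, and we restrict $u_t$ to it. For each $z$ with marginal probability $p_t(z)>0$, define
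$$\rho_z(n)\equiv\mathbf 1\{n\in\Lambda\}\,p_t(n,z)+N^{-d-4}p_t(z).$$
Let $|\rho_z|$ be its mass and $\hat\rho_z$ its normalization.

Since $D_r^2\le4N^3$, the added constant changes the negative term by $O(1/N)$. By (8),
$$\sum_{r,n}k_r\rho_z(n)(g_ts_r-D_r)^2\ge g_t^2\,|\rho_z|\,\big[F^{\rm jump}-\Phi(\sigma[\hat\rho_z])\big].$$
Let $\sigma^N_t$ be the average of $\sigma[\hat\rho_z]$ over $z$, $n_0$ and the retained signals, with weights $|\rho_z|$. It does not depend on $g$. By (A1) the total weight is $1+o(1)$, uniformly in $t$. Jensen's inequality then gives
$$a^\top\mathbb E\mathcal F\,a\le\int_0^Tg_t^2\,\Phi(\sigma_t^N)\,dt+o(1),\tag{E3}$$
uniformly in $a$.

*Budget.* We have
$$|\rho_z|\,\sigma[\hat\rho_z]=\sum_{r,n}k_r\,\ell\big(\rho_z(n),\rho_z(n+\nu_r)\big).$$
There are three kinds of bonds.

- Bonds inside $\Lambda$ are controlled by Lemma 2, because $\ell(a+c,b+c)\le\ell(a,b)$ for $c\ge0$.
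- Bonds outside $\Lambda$ contribute zero.
- On bonds that cross the boundary, the ratio of the two weights is at most $1+N^{d+4}$. After summing over $z$ and averaging, they contribute at most $C\ln N\,[P(|\eta_t^N|>N^{1/4}/2)+N^{-4}]$. This is $o(1)$ by (A1).

Hence $\int_0^T\sigma_t^Ndt\le S+o(1)$. The excess $o(1)$ is harmless because $\Phi$ is Lipschitz.

The numbers $\int g_ig_j\Phi(\sigma_t)\,dt$ are the matrix elements of $\mathcal C^{1/2}\Phi(\sigma_t)\mathcal C^{1/2}$. We combine (E1) with (E3), and let $N\to\infty$ and then $l\to\infty$. This proves the upper bound in (10).

### 3. Lower bound

In a window $J$, we run a pump with distribution $\rho$ and a nearly optimal gradient (9). We may take $u$ rational and scale the counter by its denominator. Let
$$\bar D_r\equiv\sum_v\rho(v)D_r(v),\qquad m_1\equiv\sum_rk_rs_r\bar D_r,\qquad m_2\equiv\sum_{r,v}k_r\rho(v)D_r(v)^2.$$
Then $F_J\equiv m_1^2/m_2\ge2m_1-m_2$ can be made arbitrarily close to $F[\rho]$. Windows with $F[\rho]=0$ need no pump.

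In parallel we run samplers whose accuracy improves slowly with $N$, at cost $o(N)$. They supply $\int_J\eta^Ndt$ and the increment of $\eta^N$ over $J$, with vanishing errors in probability. By (D1), the record therefore determines
$$N^{-1/2}\Big[\sum_{\text{reactions in }J}D_r(V)-N|J|\sum_rk_r\bar D_r\Big]-\sum_r\bar D_r\,\nabla w_r(c^*)\cdot\int_J\eta_t^Ndt$$
up to a vanishing error.

The sum over reactions has compensator $\int_J\sum_rW_r\bar D_r\,dt$. By the martingale central limit theorem, the displayed statistic converges to $m_1\int_Jx_tdt$ plus a centered Gaussian noise of variance $m_2|J|$. The noises of disjoint windows are independent of each other and of $x$. The information of this Gaussian limit is $\frac12\ln\det(1+\mathcal G)$, with
$$\mathcal G_{ij}=\sum_J\frac{F_J}{|J|}\int_Jg_i\,dt\int_Jg_j\,dt.$$

Now take any $\sigma_t$ with $\int\sigma_tdt<S$ and replace it by its averages on a fine grid. We divide each cell into windows according to a nearly optimal convex combination in the definition of $\Phi$. By (D2), the budget is respected for large $N$.

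As the mesh and the approximation errors vanish, $\mathcal G_{ij}\to\int g_ig_j\Phi(\sigma_t)\,dt$. We apply lower semicontinuity of the information and bound the determinant from below by its finite principal minors. Since $\Phi$ is Lipschitz, the strict budget inequality does not change the supremum. This proves (10). ∎

### 4. Stationary signals

The functional in (10) is concave in the function $F_t=\Phi(\sigma_t)$. Consider its derivative at the constant $\bar F=\Phi(S/T)$. This derivative is half the posterior variance of $x_t$ in a white Gaussian channel of strength $\bar F$ on $[0,T]$.

For a stationary signal, this variance is bounded and converges monotonically to a constant as $t$ and $T-t$ grow. Moreover, $F_t$ is bounded, and $\int(F_t-\bar F)\,dt\le0$ by Jensen's inequality. A nonconstant allocation therefore gains at most $o(T)$ at fixed $S/T$.

For the Ornstein–Uhlenbeck signal, the information rate of this channel is
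$$\frac1{4\pi}\int_{-\infty}^\infty\ln\Big(1+\frac{2\lambda\bar F}{\lambda^2+\omega^2}\Big)d\omega=\frac\lambda2\Big[\sqrt{1+2\bar F/\lambda}-1\Big].$$
Inserting (11) gives (13).
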